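\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{asump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A bundle method with linear subproblems and optimal oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Eberhard and Luo proved that a bundle method with linear subproblems finds stationary points of prox-regular Lipschitz functions, on the condition that its convexification parameter eventually exceeds an unknown threshold. We give a deterministic variant that needs no such condition and converges for the larger class of approximately convex (lower-$C^1$) functions. It solves only linear programs and uses neither problem constants nor a target accuracy. We bound its number of oracle calls for every modulus of approximate convexity. For a $G$-Lipschitz function on $\R^n$ with initial gap $\Delta$ and modulus $\rho t^\nu$, $0<\nu\le1$, it comes within $(\epsilon/\rho)^{1/\nu}$ of a point with a subgradient of norm at most $\epsilon$ after $O(\rho^{1/\nu}\Delta\,\epsilon^{-1-1/\nu}\min\{n,G^2/\epsilon^2\})$ calls. We prove a matching lower bound for randomized algorithms, for every $\nu$ and every dimension $n\ge C\log^2(1/\epsilon)$.
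\end{abstract}

\section{Introduction}
Bundle methods go back to Lemar\'echal \cite{Lem} and Wolfe \cite{Wol}. They address the problem
\begin{equation}\label{p}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x),
\end{equation}
where $f$ is locally Lipschitz and an oracle returns $f(y)$ and one subgradient $s(y)$ at any point $y$. Most of them compute trial points by quadratic programming. Building on Linderoth and Wright \cite{LW} and on the convexification of Hare and Sagastiz\'abal \cite{HS}, Liu, Eberhard and Luo \cite{LEL} designed a method, LPBNC, whose subproblems are linear programs (LPs). Their main result \cite[Theorems 3--5]{LEL} concerns functions that are prox-regular on a bounded level set. It says that accumulation points of the major iterates are stationary, \emph{provided} that the convexification parameter eventually exceeds a threshold along certain subsequences. The update rule is not shown to reach this threshold, and no rate is given.

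In this paper we modify the subproblems and the parameter update. The resulting method, LPBA, has three properties.
\begin{enumerate}
\item Its major iterates accumulate only at stationary points. No hypothesis is made on the run, and approximate convexity replaces prox-regularity.
\item Let $\omega$ be a modulus of approximate convexity of $f$, $G$ a bound on the subgradients and $\Delta$ a bound on the initial gap. For all small $\epsilon,\zeta$ with $\omega(\zeta)\le\epsilon/400$, after
\begin{equation}\label{rate}
O\Big(\frac{\Delta}{\epsilon\zeta}\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\}\Big)
\end{equation}
oracle calls every major iterate lies within $\zeta$ of a point with a subgradient of norm at most $\epsilon$. The method is given none of $\omega,G,\Delta,\epsilon,\zeta$.
\item For each modulus $\omega(t)=\rho t^\nu$ with $0<\nu\le1$, and $\zeta$ of order $(\epsilon/\rho)^{1/\nu}$, the bound \eqref{rate} is optimal in every dimension $n\ge C\log^2(1/\epsilon)$. This holds even among randomized algorithms that know all the constants.
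\end{enumerate}

Three tools lead to the upper bound. First, we do not estimate the convexification threshold. Each major iteration sweeps the parameter upward while the trust region shrinks, and we show that the prox-center is trapped once the parameter is adequate. Second, we take trial points from two LPs, built with the polyhedral approximation of Ben-Tal and Nemirovski \cite{BN}. One imitates the projection step of level methods \cite{LNN,BKL}, and the other imitates the method of inscribed ellipsoids \cite{TKE}. Third, we keep the cutting planes when the prox-center moves. This costs a factor of at most $40^n$ in a volume potential, so that a serious step takes $O(n)$ calls on average.

Unconditional convergence of bundle trust-region methods that allow LP subproblems was proved by Apkarian, Noll and Ravanbod \cite{ANR} for functions with a strict first-order model, and by Noll \cite{Noll} for more general cutting-plane oracles. These results are asymptotic. For weakly convex functions ($\nu=1$) with known $\rho$, the rate $O(\epsilon^{-4})$ is attained by the subgradient method \cite{DD} and by proximal bundle methods \cite{LMZ,LZ}. Unknown $\rho$ is treated in \cite{DG,Xie}. For the weaker notion of Goldstein stationarity, the dimension-free part of \eqref{rate} is familiar from \cite{Zhang,KL}, where the accuracies are inputs. A randomized parameter-free anytime method, with logarithmic losses, is given in \cite{PSZ}. The closest predecessor of the dimension-dependent part is the cutting-plane method of Davis et al.\ \cite{DDLPY} for weakly convex functions, whose bound has additional logarithmic factors.

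On the side of lower bounds, Li and Pan \cite{LP} and Liu and Wu \cite{LiuWu} proved $\Omega(\rho G^2\Delta/\epsilon^4)$ for $\nu=1$. Their instances have at least of the order of $\epsilon^{-4}$ variables, and their oracle returns the whole subdifferential. For the one-subgradient oracle we obtain this bound with $O(\epsilon^{-2})$ variables, together with the sharp bound in lower dimensions and for all $\nu<1$. For smooth functions, low-dimensional lower bounds were recently obtained in \cite{GD7,Fixed}.

Section 2 describes the class of objectives, and Section 3 presents the method. Section 4 proves the main theorem. Section 5 states the lower bound, which is proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball, $\|\cdot\|_\infty$ for the infinity norm and $\partial f$ for the Clarke subdifferential. Volumes are normalized so that $\vol\B=1$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

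\section{Properties of the objective function}
Fix a starting point $x^0$ and an initial radius $R>0$, and put
\[
\Lev=\{x\mid f(x)\le f(x^0)\},\qquad X=\Lev+3R\,\B .
\]
\begin{asump}\label{A}
The function $f:\R^n\to\R$ is locally Lipschitz, $\Lev$ is bounded, and $f$ is approximately convex at each $\bar z\in\Lev$. That is, for every $\eta>0$ there is a neighborhood of $\bar z$ such that
\[
f(z)\ge f(y)+\la s,z-y\ra-\eta\|z-y\|
\]
for all $y,z$ in that neighborhood and all $s\in\partial f(y)$.
\end{asump}
Lower-$C^1$ functions are approximately convex \cite{DaGe}. Taking $y=\bar z$ shows that the Clarke, basic and Fr\'echet subdifferentials agree on $\Lev$, so stationarity has the same meaning as in \cite{LEL}. Throughout, $G>0$ bounds the norms of the subgradients on the compact set $X$, and $\Delta>0$ bounds $f(x^0)-\min f$.

\begin{definition}[modulus]
A \emph{modulus} of $f$ is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)\to0$ as $t\downarrow0$, the ratio $\omega(t)/t$ is nonincreasing, and
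\begin{equation}\label{mod}
f(z)\ge f(y)+\la s,z-y\ra-\omega(\|z-y\|)\,\|z-y\|\qquad\forall\ z\in\Lev,\ y\in X,\ s\in\partial f(y).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:mod}
Under Assumption \ref{A}, $f$ has a modulus. If $f$ is locally Lipschitz and prox-regular on the bounded set $\Lev$, as in \cite{LEL}, then Assumption \ref{A} holds and $f$ has a linear modulus.
\end{lemma}
\begin{proof}
The quotient $[f(y)+\la s,z-y\ra-f(z)]/\|z-y\|$ is bounded by some $A>0$ on the range of \eqref{mod}. By compactness of $\Lev$, for each $\eta>0$ there is $d_\eta>0$ such that the quotient is at most $\eta$ when $\|z-y\|\le d_\eta$. Hence $\omega(t)=\inf_{\eta>0}(\eta+At/d_\eta)$ is a modulus.

In the prox-regular case, near each point of $\Lev$ the function $f$ becomes convex after adding a multiple of $\|\cdot\|^2$ \cite[Proposition 1]{LEL}. This gives Assumption \ref{A}. By compactness it also gives $\rho,d>0$ such that the quotient is at most $\rho\|z-y\|$ when $\|z-y\|\le d$. Take $\omega(t)=\max\{\rho,A/d\}\,t$.
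\end{proof}

\begin{definition}[near stationarity]
A point $x$ is \emph{$(\zeta,\epsilon)$-stationary} if there is $q$ with $\|q-x\|\le\zeta$ and $\dist(0,\partial f(q))\le\epsilon$.
\end{definition}
\begin{remark}
Suppose $f+\frac\rho2\|\cdot\|^2$ is convex, so that $\rho t/2$ is a modulus. The usual measure of stationarity is then the norm of the Moreau envelope gradient $2\rho(x-p)\in\partial f(p)$, where $p$ minimizes $f+\rho\|\cdot-x\|^2$. If this norm is at most $\epsilon$, then $x$ is $(\epsilon/(2\rho),\epsilon)$-stationary. Conversely, if $x$ is $(\zeta,\epsilon)$-stationary, monotonicity of $\partial f+\rho\,\mathrm{Id}$ gives $\rho\|p-q\|\le2\rho\zeta+\epsilon$, and so $2\rho\|x-p\|\le6\rho\zeta+2\epsilon$. Our bounds for $\nu=1$ therefore apply to the envelope gradient as well.
\end{remark}

\section{LP-bundle method: the approximately convex case}
\subsection{Derivation of the Method}
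Given a prox-center $x$ and a parameter $a>0$, let $g(z)=f(z)+\frac a2\|z-x\|^2$. As in \cite{HS,LEL}, bundle points $y_i$ with subgradients $s_i=s(y_i)$, $i\in I$, define cutting planes of $g$ and a model:
\begin{equation}\label{cut}
h_i(z;x)=f(y_i)+\la s_i,z-y_i\ra+\frac a2\big(\|z-x\|^2-\|z-y_i\|^2\big),\qquad m(z)=\max_{i\in I}h_i(z;x).
\end{equation}
The function $h_i(\cdot\,;x)$ is affine, has gradient $s_i+a(y_i-x)$, and equals $g$ at $y_i$.

Fix $\delta_0>0$. Major iteration $k\ge0$ is divided into \emph{stages} $j=0,1,\dots$. Stage $(k,j)$ has a radius $r$, a required decrease $\delta$, a slope $\sigma=\sigma_{k,j}$ and a convexification parameter $a$, given by
\begin{equation}\label{par}
r=10^{-3j}R,\qquad \delta=2^{-k}10^{-2j}\delta_0,\qquad \sigma=\delta/r,\qquad a=\delta/r^2 .
\end{equation}
The slope grows by a factor $10$ from one stage to the next, while
\begin{equation}\label{kappa}
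\sigma^2\delta=\sigma^3r=8^{-k}\delta_0^3/R^2=:\kappa_k
\end{equation}
does not depend on $j$. We shall see that an attempt to gain $\delta$ costs $O(G^2/\sigma^2)=O(G^2\delta/\kappa_k)$ calls. Thus all stages of a major iteration pay the same price per unit of decrease, and the sweep causes no logarithmic loss.

\subsection{The Model Problems}
\begin{proposition}[Ben-Tal and Nemirovski \cite{BN}]\label{prop:BN}
For $\gamma\in(0,1]$ there is an explicit homogeneous system of linear inequalities in $(u,t)\in\R^n\times\R$ and auxiliary variables, with $O(n\log(2/\gamma))$ variables and inequalities, which is solvable if $\|u\|\le t$ and is solvable only if $\|u\|\le(1+\gamma)t$.
\end{proposition}
Let $N_\gamma(u)$ be $1+\gamma$ times the least $t$ for which this system is solvable. Then
\[
\|u\|\le N_\gamma(u)\le(1+\gamma)\|u\|,
\]
and an upper bound on $N_\gamma(u)$ can be written with linear constraints. The first subproblem is the LP
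\begin{equation}\label{LP1}
\min_y\quad N_\gamma(y-x)\qquad\text{subject to}\quad h_i(y;x)\le f(x)-3\delta,\quad i\in I .
\end{equation}
It finds the smallest polyhedral trust region in which the model predicts a decrease of $3\delta$.

The second subproblem is used only when \eqref{LP1} has returned a point $y$ with $\|y-x\|\le r$. Let
\[
P=\{z\mid m(z)\le f(x)-2\delta,\ \|z-x\|_\infty\le2r\}.
\]
Call an ellipsoid $c+B\B$ \emph{admissible} if it lies in $P$ and $N_1(c-x)\le3r$. Let $V$ be the largest volume of an admissible ellipsoid. The ball around $y$ of radius $b=\delta/\max\{\sigma,\max_i\|\nabla h_i\|\}$ is admissible. The box constraint bounds the norm of each row of an admissible $B$ by $2r$. Hence
\begin{equation}\label{Vb}
b^n\le V\le(2r)^n .
\end{equation}
Put $\bar\gamma=1/(40n)$ and $b_0=r\,(b/(2r))^n$. Let $\varphi$ be the concave piecewise linear interpolant of $\log$ at the points $b_0(1+\bar\gamma)^i$, $i=0,1,\dots$, up to the first one beyond $2r$. Then $\log-\bar\gamma\le\varphi\le\log$ on $[b_0,2r]$. The second subproblem, in a vector $c$ and a lower triangular matrix $B$, is
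\begin{equation}\label{LP2}
\begin{aligned}
\max_{c,B}\quad&\textstyle\sum_{i=1}^n\varphi(B_{ii})\\
\text{subject to}\quad&\la\alpha,c\ra+N_{\bar\gamma}(B^T\alpha)\le\beta\quad\text{for each inequality $\la\alpha,z\ra\le\beta$ defining $P$},\\
&N_1(c-x)\le3r,\qquad B_{ii}\ge b_0,\quad i=1,\dots,n .
\end{aligned}
\end{equation}
This is an LP whose numbers of variables and constraints are polynomial in $n$, $|I|$ and $\log(2r/b)$.

\begin{lemma}\label{lem:LP2}
Problem \eqref{LP2} has an optimal solution, and every optimal solution defines an admissible ellipsoid of volume at least $0.95\,V$.
\end{lemma}
\begin{proof}
Feasible pairs define admissible ellipsoids because $N_{\bar\gamma}\ge\|\cdot\|$. By Cholesky factorization, a largest admissible ellipsoid can be written $c^*+B^*\B$ with $B^*$ lower triangular and $0<B^*_{ii}\le2r$. By \eqref{Vb}, $B^*_{ii}\ge b^n/(2r)^{n-1}=2b_0$. So $(c^*,B^*/(1+\bar\gamma))$ is feasible, and an optimal $B$ satisfies
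\[
\log\det B\ge\sum_i\varphi(B_{ii})\ge\sum_i\varphi\Big(\frac{B_{ii}^*}{1+\bar\gamma}\Big)\ge\log V-2n\bar\gamma=\log V-\frac1{20}.\qedhere
\]
\end{proof}

\subsection{The LPBA Algorithm}
\begin{algo}[LPBA]
The data are $x^0$ and arbitrary $R,\delta_0>0$. Set $x=x^0$ and $k=j=0$, and call the oracle at $x$.
\begin{enumerate}
\item \emph{End of a major iteration.} If $\|s(x)\|\le\sigma_{k,j}$, set $x^{k+1}=x$, $k\leftarrow k+1$, $j\leftarrow0$, and repeat Step 1.
\item \emph{Start of a stage.} Take the parameters \eqref{par}, reset the bundle to the single point $x$, and set $l=1$.
\item \emph{Model test.} Solve \eqref{LP1} with $\gamma=l^{-2}$. If it is infeasible, or its solution $y$ has $\|y-x\|>r$, end the stage: set $j\leftarrow j+1$ and go to Step 1.
\item \emph{Minor iteration.} Solve \eqref{LP2} to obtain $c$. Call the oracle at $y$ and $c$, and add both points to the bundle. If some $x'\in\{y,c\}$ satisfies $g(x')\le f(x)-\delta$, set $x\leftarrow x'$ and $l\leftarrow1$ (\emph{serious step}). Otherwise set $l\leftarrow l+1$ (\emph{null step}). Go to Step 3.
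\end{enumerate}
\end{algo}
Any optimal solutions of the LPs may be used. After a serious step the planes \eqref{cut} are rewritten for the new prox-center. All prox-centers lie in $\Lev$, and trial points lie within $3r$ of the current one, hence in $X$. Every stage that is executed has $\sigma<G$. The method solves one LP per oracle call, and one more per stage.

\subsection{LPBA is well-defined}
A \emph{run} is a maximal sequence of consecutive minor iterations of one stage that start from the same prox-center.
\begin{lemma}\label{lem:run}
A run has at most $49G^2/\sigma^2$ minor iterations. Every major iteration is finite.
\end{lemma}
\begin{proof}
Let the run have $N$ minor iterations, the first $N-1$ of which are null steps. Let $y^l$ be the $l$th solution of \eqref{LP1}, let $p^l$ be the Euclidean projection of $x$ onto the feasible set of that problem, and let $d_l=\|p^l-x\|\le r$. The feasible sets are nested, and $\|y^l-x\|\le(1+l^{-2})d_l$. The projection inequality gives
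\[
\|y^l-p^l\|^2\le\|y^l-x\|^2-d_l^2\le3r^2/l^2,\qquad \|p^{l+1}-p^l\|^2\le d_{l+1}^2-d_l^2 .
\]
For $l<N$, the plane generated at $y^l$ exceeds $f(x)-\delta$ at $y^l$ and is at most $f(x)-3\delta$ at $p^{l+1}$. Its gradient has norm at most $G+ar\le2G$. So $\|y^l-p^{l+1}\|\ge\delta/(2G)$, and
\[
(N-1)\frac{\delta^2}{4G^2}\le\sum_{l<N}\big(2\|y^l-p^l\|^2+2\|p^{l+1}-p^l\|^2\big)\le(\pi^2+2)r^2\le12r^2 .
\]
Since $\sigma<G$, the first claim follows. A stage has at most $\Delta/\delta$ serious steps, and for each $k$ only finitely many stages have $\sigma<G$.
\end{proof}

\section{Convergence analysis}
Call stage $(k,j)$ \emph{adequate} if its parameters satisfy $\omega(r)\le\sigma/2$. The algorithm cannot test this condition. The next lemma shows that it does not have to, because later stages preserve what an adequate stage achieves.

\begin{lemma}\label{lem:trap}
Let stage $(k,j)$ be adequate, with parameters $r,\delta,\sigma,a$. Then $x^{k+1}$ is $(r,17\sigma)$-stationary, and stage $(k,j+1)$ has at most $500$ serious steps.
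\end{lemma}
\begin{proof}
If stage $(k,j)$ is not executed, then $\|s(x^{k+1})\|\le\sigma$ and both claims are clear. Otherwise let $x$ and $m$ be the prox-center and the model at its end. For all $d\ge0$,
\[
\omega(d)\,d\le\tfrac12\sigma d\max\{1,d/r\}\le\delta+\tfrac a2d^2 .
\]
By \eqref{mod} and \eqref{cut} this gives $m\le g+\delta$ on $\Lev$. In particular $m(x)\le f(x)+\delta$.

Since $\|\cdot\|\le N_\gamma\le2\|\cdot\|$, the test in Step 3 shows that $m>f(x)-3\delta$ on $x+\frac r2\B$. Write $t=\|z-x\|/r$. For $t\ge1/2$, convexity of $m$ on $[x,z]$ gives
\[
m(z)\ge2t\,(f(x)-3\delta)-(2t-1)(f(x)+\delta)=f(x)-8t\delta+\delta .
\]
As $f(z)=g(z)-\delta t^2/2$, we obtain in both cases
\begin{equation}\label{cert}
f(x)-f(z)\le\delta\big(\max\{4,8t\}+t^2/2\big)\qquad\forall\ z\in\Lev .
\end{equation}

Consider a serious step of length $d$ in a later stage of major iteration $k$, with parameters $\delta',a',\sigma'$. It has $d\le3r/1000$, and it decreases $f$ by at least $\delta'+a'd^2/2\ge\sigma'd\ge10\sigma d$. So every later prox-center $z$ of this major iteration satisfies $f(x)-f(z)\ge10\delta t$. By \eqref{cert}, this excludes $t\in[1/2,4)$. The steps are too short to cross that interval, so $t<1/2$ for all these prox-centers, including $x^{k+1}$. By \eqref{cert} again, the later stages decrease $f$ by at most $5\delta$ in total. A serious step of stage $(k,j+1)$ gains at least $\delta/100$, which proves the second claim.

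Finally let $q$ minimize $f+17a\|\cdot-x\|^2$, and let $t=\|q-x\|/r$. Then $q\in\Lev$, and \eqref{cert} gives $17t^2\le\max\{4,8t\}+t^2/2$. Hence $t<1/2$ and $\|q-x^{k+1}\|\le r$. The vector $34a(x-q)$ belongs to $\partial f(q)$ and has norm at most $17\sigma$.
\end{proof}

We next follow the volume $V$ through a stage. Part (i) below is the argument of \cite{TKE}. We include it because our ellipsoids have a constraint on the center.

\begin{lemma}\label{lem:vol}
Let $V$ and $V'$ be the largest admissible volumes in two consecutive minor iterations of a stage.\\
(i) If the first is a null step, then $V'\le\frac{15}{16}V$.\\
(ii) If the first is a serious step, then $V'\le40^nV$.\\
Consequently, a stage with $S$ serious steps has $O\big(n(S+\log(2G/\sigma))\big)$ minor iterations.
\end{lemma}
\begin{proof}
Let $E'$ be admissible in the second iteration and have volume $V'$.

(i) Let $E$ be the ellipsoid computed in the first iteration. Its center $c$ is not in $E'$, because the new plane at $c$ exceeds $f(x)-\delta$ there. Both $E$ and $E'$ are admissible in the first iteration. So is every ellipsoid in their convex hull that is centered at the midpoint of their centers.

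By simultaneous diagonalization, choose affine coordinates in which $E=v+D\B$ and $E'=-v+D^{-1}\B$, with $D$ positive diagonal. In these coordinates $\vol E\vol E'=1$, and $c\notin E'$ reads $\|2Dv\|>1$. The support function $\pi$ of the convex hull satisfies
\[
\pi(u)-\la v,u\ra\ge\|Du\|,\qquad \pi(u)+\la v,u\ra\ge\|D^{-1}u\| .
\]
Adding these gives $\pi(u)\ge\|\frac12(D+D^{-1})u\|$. Multiplying them gives $\pi(u)^2\ge\|u\|^2+\la v,u\ra^2$. Thus the hull contains $\frac12(D+D^{-1})\B$ and $(\mathrm{Id}+vv^T)^{1/2}\B$. If some $D_{ii}\ge\sqrt2$, the first of these has volume at least $\sqrt{9/8}$. Otherwise $\|v\|^2\ge1/8$, and the second does. Ratios of volumes are affine invariant, so $V^2\ge\frac98\vol E\vol E'$ in the original coordinates. Lemma \ref{lem:LP2} now gives $V'\le\frac89V/0.95\le\frac{15}{16}V$.

(ii) Let the step go from $x$ to $x'$, let $y$ be the solution of \eqref{LP1} in that step, and put $u=(x'-x)/\|x'-x\|$. Write $E'=c'+B\B$. The box constraint gives $\|B^Tu\|\le2r\sqrt n$. With $e=B^Tu/\|B^Tu\|$, the ellipsoid
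\[
E''=c'+B\big(\mathrm{Id}-(1-n^{-1/2})ee^T\big)\B
\]
lies in $E'$, has volume $V'/\sqrt n$, and has half-width at most $2r$ in the direction $u$. Since $\|c'-x'\|\le3r$ and $\|x'-x\|\le3r$, every $z\in E''$ and every plane of the first iteration satisfy
\[
h_i(z;x)=h_i(z;x')+a\la x'-x,z-x'\ra+\tfrac a2\|x'-x\|^2\le f(x')-2\delta+15\delta+4.5\delta\le f(x)+16.5\,\delta .
\]
Also $h_i(y;x)\le f(x)-3\delta$ and $\|y-x\|\le r$. On the ellipsoid $\frac{19}{20}y+\frac1{20}E''$ we therefore have $h_i(\cdot\,;x)\le f(x)-2\delta$ and $\|\cdot-x\|_\infty\le1.2r$. Its center is within $1.25r$ of $x$. So it is admissible in the first iteration, and $V\ge20^{-n}V'/\sqrt n\ge40^{-n}V'$.

For the last claim, note that all bundle points lie within $3r(S+1)$ of the current prox-center. Hence $\|\nabla h_i\|\le4G(S+1)$ and $b\ge r\sigma/(4G(S+1))$. If the stage has $N\ge1$ minor iterations, then (i), (ii) and \eqref{Vb} give
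\[
(16/15)^{N-1-S}\le40^{nS}\big(8(S+1)G/\sigma\big)^n .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let $\omega$ be any modulus of $f$.\\
(i) The major iterates $x^k$ of LPBA are bounded, and every accumulation point $\hat x$ satisfies $0\in\partial f(\hat x)$.\\
(ii) Let $\epsilon,\zeta>0$ satisfy
\[
\omega(\zeta)\le\epsilon/400,\qquad\zeta\le R,\qquad\epsilon\le\min\{G,\delta_0/R,\Delta/R\},
\]
and put $T=\Delta/(\epsilon\zeta)$ and $\Lambda=\log\big(2+(GR+\delta_0)/\Delta\big)$. There is an index $K$ such that $x^k$ is $(\zeta,\epsilon)$-stationary for every $k>K$, and $x^{K+1}$ is obtained after
\[
O\Big(\min\Big\{\frac{G^2}{\epsilon^2}\,T,\ n\,(T+\Lambda^3)\Big\}\Big)
\]
oracle calls.
\end{theorem}
The number $\Lambda$ does not depend on the accuracies, so the bound is \eqref{rate} as soon as $\epsilon\zeta\le\Delta/\Lambda^3$.

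\begin{proof}
We begin with (ii). Put $\bar\sigma=\epsilon/200$, and let $K$ be the first index with $\kappa_K\le\bar\sigma^3\zeta$. Since $\kappa_0\ge\epsilon^3\zeta$, we have
\begin{equation}\label{K}
\bar\sigma^3\zeta/8<\kappa_K\le\bar\sigma^3\zeta .
\end{equation}

\emph{Stationarity.} Let $k\ge K$. Then $\sigma_{k,0}^3=\kappa_k/R\le\bar\sigma^3$, so some stage $(k,j)$ has $\bar\sigma\le\sigma<10\bar\sigma$. Its radius is $r=\kappa_k/\sigma^3\le\zeta$, so $\omega(r)\le\bar\sigma/2$ and the stage is adequate. As $17\sigma\le\epsilon$, Lemma \ref{lem:trap} shows that $x^{k+1}$ is $(\zeta,\epsilon)$-stationary.

\emph{First bound.} By Lemma \ref{lem:run} and \eqref{kappa}, a run has at most $49G^2\delta/\kappa_k$ minor iterations. Each run either decreases $f$ by at least $\delta$ or is the last of its stage. So major iteration $k$ has at most
\[
49G^2\kappa_k^{-1}\big(f(x^k)-f(x^{k+1})+2^{1-k}\delta_0\big)
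\]
minor iterations. The sum over $k\le K$ is at most $49G^2\kappa_K^{-1}(\Delta+3\cdot2^{-K}\delta_0)$. Here $2^{-K}\delta_0=R\sigma_{K,0}\le R\epsilon\le\Delta$. By \eqref{K}, the sum is $O(G^2T/\epsilon^2)$.

\emph{Second bound.} Every stage with $k\le K$ has $\sigma\ge\sigma_{K,0}\ge\epsilon\zeta/(400R)$. Hence $G/\sigma\le400TGR/\Delta$ and $2^K\le400T\delta_0/\Delta$. Put $\Lambda'=\Lambda+\log T$, noting that $T\ge1$. It follows that $O(\Lambda'^2)$ stages are executed for $k\le K$, and that each has $\log(2G/\sigma)=O(\Lambda')$.

The stages with $\delta\ge\bar\sigma\zeta/800$ contain $O(T)$ serious steps in total. Consider a stage with $k\le K$ and $\delta<\bar\sigma\zeta/800$. By \eqref{kappa} and \eqref{K} it has $\sigma>10\bar\sigma$, and so $r=\delta/\sigma<\zeta/8000$. Thus $j\ge1$, and the preceding stage has slope above $\bar\sigma$ and radius below $\zeta$. That stage is adequate, so by Lemma \ref{lem:trap} the present one has at most $500$ serious steps. There are therefore $O(T+\Lambda'^2)$ serious steps altogether. Lemma \ref{lem:vol} bounds the number of calls by $O(n(T+\Lambda'^3))=O(n(T+\Lambda^3))$.

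(i) The iterates lie in $\Lev$. For every small $\epsilon$, part (ii) applies with some $\zeta\le\epsilon$. So there are points $q^i\to\hat x$ with $\dist(0,\partial f(q^i))\to0$. The graph of $\partial f$ is closed, hence $0\in\partial f(\hat x)$.
\end{proof}

\begin{remark}
Part (i) and the first bound in (ii) do not use \eqref{LP2}. They remain true if Step 4 evaluates only $y$.
\end{remark}

\section{Optimality of the bound}
For $0<\nu\le1$, let $\mathcal F_n(\nu,\rho,G,\Delta)$ be the class of coercive $G$-Lipschitz functions on $\R^n$ such that $f(0)-\min f\le\Delta$ and
\[
f(z)\ge f(y)+\la s,z-y\ra-\rho\|z-y\|^{1+\nu}\qquad\forall\ y,z\in\R^n,\ s\in\partial f(y).
\]
An \emph{instance} is such a function together with a fixed selection $s(y)\in\partial f(y)$.

\begin{theorem}\label{lower}
For each $\nu\in(0,1]$ there are $c_\nu,C_\nu>0$ with the following property. Let $\zeta=(\epsilon/\rho)^{1/\nu}$ and $T=\Delta/(\epsilon\zeta)$, and suppose that
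\[
T\ge C_\nu,\qquad n\ge C_\nu\log^2T,\qquad G/\epsilon\ge C_\nu\log^3T .
\]
For every randomized algorithm making at most $c_\nu T\min\{n,G^2/\epsilon^2\}$ oracle calls, there is an instance in $\mathcal F_n(\nu,\rho,G,\Delta)$ on which its output is $(\zeta,\epsilon)$-stationary with probability less than $1/2$.
\end{theorem}
Applying Theorem \ref{main} with the smaller radius $(\epsilon/(400\rho))^{1/\nu}$ gives the following.

\begin{corollary}
Fix $\nu,\rho,G,\Delta,R,\delta_0$. There is $C$ such that, for all small $\epsilon$ and all $n\ge C\log^2(1/\epsilon)$, the deterministic and randomized oracle complexities of finding an $((\epsilon/\rho)^{1/\nu},\epsilon)$-stationary point on $\mathcal F_n(\nu,\rho,G,\Delta)$ are both
\[
\Theta\Big(\frac{\rho^{1/\nu}\Delta}{\epsilon^{1+1/\nu}}\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\}\Big),
\]
with constants depending only on $\nu$. LPBA started at $x^0=0$ attains this bound.
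\end{corollary}

\section{Concluding remarks}
Linear subproblems suffice for unconditional convergence on approximately convex functions, and for optimal oracle complexity on every H\"older class at once. These results concern LPBA, whose major iterates form a subsequence of its prox-centers. They do not decide whether the unmodified LPBNC converges without the extra hypotheses of \cite{LEL}. Our subproblems, especially \eqref{LP2}, are larger than those of LPBNC, and we have not tested the method numerically. We also do not know whether \eqref{rate} is optimal for arbitrary moduli.

\appendix
\section{Appendix}
The hard function contains a long descending path that must be discovered in order, as in \cite{Vav,CDHS}. The path visits random points, called keys. Keys are arranged in a binary tree, so that a few blocks of coordinates can be reused for all of them. The direction to the key of a leaf is visible only to an algorithm that has found the preceding key and has learned a random sign vector. That vector is hidden in an infinity norm, as in the convex lower bounds of \cite{NY,BGP}. The notation below is independent of Sections 3 and 4.

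\subsection{Construction}
Fix positive integers $H,M,p$. Number the nodes of the complete binary tree with $2^H$ leaves by $1,\dots,J$ in post-order (left subtree, right subtree, root). Let $\ell(v)$ be the level of node $v$, leaves having level $0$. Let $C_v$ be the set of children of $v$, and $A_v$ the set of left siblings of $v$ and of its ancestors. Nodes in $A_v$ have distinct levels, all at least $\ell(v)$. Moreover
\begin{equation}\label{tree}
A_{v+1}\cup C_{v+1}=A_v\cup\{v\},\qquad A_u\subset A_v\ \ (u\in A_v),\qquad A_u\subset A_v\cup C_v\ \ (u\in C_v).
\end{equation}
For $\ell\ge0$ put $\chi_\ell=(1+\ell/4)^2$ and $\bar w_\ell=2^\ell/\chi_\ell$. Then $\bar w_0=1$, $5/4\le\bar w_{\ell+1}/\bar w_\ell\le2$ and $\sum_\ell1/\chi_\ell\le5$. Node $v$ has width $w_v=\bar w_{\ell(v)}$ and time interval $[\tau_v,\tau_{v+1}]$, where $\tau_1=0$ and $\tau_{v+1}=\tau_v+3w_v$. Define
\[
B_0=7,\qquad B_\ell=2B_{\ell-1}-1+6\bar w_\ell,\qquad b_u=B_{\ell(u)}-w_{u+1}\quad(u<J).
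\]
Then $B_\ell=1+6\cdot2^\ell\sum_{i\le\ell}1/\chi_i$. Since $\ell(u+1)\le\ell(u)+1$,
\begin{equation}\label{coef}
6\cdot2^\ell\le B_\ell\le31\cdot2^\ell,\qquad b_u\ge4\cdot2^{\ell(u)} .
\end{equation}

The variables are a time $\tau\in\R$, a vector $z\in\R^M$, and a vector $y$ made of two blocks in $\R^p$ for each level $0,\dots,H$. Left children and the root use the first block of their level, and right children use the second. Write $y_v$ for the block used by $v$. The nodes of $A_v\cup C_v\cup\{v\}$ use distinct blocks.

Each node has a \emph{key} $c_v\in\{\pm w_v/\sqrt p\}^p$, and each leaf also has a sign vector $\xi_v\in\{\pm1\}^M$. Put
\[
d_v=\|y_v-c_v\|,\qquad q_v=\frac{5d_v}{w_v+d_v},\qquad Q_v=q_v+\sum_{u\in A_v}q_u,\qquad Q_0=0 .
\]
Note that $q_v<5$, and that $q_v\ge1$ exactly when $d_v\ge w_v/4$. Let $\psi(t)=(1-t)_+^2$. Let $\theta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $0\le\theta'\le\min\{3/2,6\sqrt\theta\}$.

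For $\tau=\tau_v+tw_v$ with $0\le t\le3$, define
\begin{equation}\label{U}
U=\sum_{u\in A_v}b_u\psi(Q_u)+\big(1-\theta(t-1)\big)\sum_{u\in C_v}b_u\psi(Q_u)+\beta\,\psi(Q),
\end{equation}
where
\[
\beta=w_v(1+2t)+\theta(t-1)\sum_{u\in C_v}b_u,\qquad
Q=\sum_{u\in A_v}q_u+\big(1-\theta(t-2)\big)\sum_{u\in C_v}q_u+\theta(t)\,q_v .
\]
The first third of the interval introduces the key of $v$. The second transfers the coefficients of the children to $v$, and the last frees the blocks of the children. For $\tau\le0$ put $U=1+2\tau$. For $\tau\ge\tau_{J+1}$ put
\[
U=\big[B_H+2w_J\big(1-e^{-(\tau-\tau_{J+1})/w_J}\big)\big]\psi(q_J).
\]

These formulas fit together. A left child is followed by a leaf and a right child by its parent, so $\beta$ increases from $w_v$ at $t=0$ to $B_{\ell(v)}$ at $t=3$. By \eqref{tree}, both formulas at $\tau=\tau_{v+1}$ give
\[
U=\sum_{u\in A_v}b_u\psi(Q_u)+B_{\ell(v)}\psi(Q_v),\qquad\partial_\tau U=2\psi(Q_v).
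\]
At $\tau=0$ both give $U=1$ and $\partial_\tau U=2$.

We now modify $U$ on the intervals of the leaves. For a leaf $v$ let $g_v(z)=\theta(1-2\|z-\xi_v/\sqrt M\|)$. This function is $3$-Lipschitz and has an $O(1)$-Lipschitz gradient. Let $\widetilde U$ be obtained from $U$ by replacing $\psi(Q)$, on the interval of each leaf $v$, with
\begin{equation}\label{gate}
g_v\,\psi(Q)+(1-g_v)\big[(1-\theta(t))\psi(Q_{v-1})+\theta(t)\psi(Q_v)\big].
\end{equation}
For a leaf, $Q=Q_{v-1}+\theta(t)q_v$ and $Q_v=Q_{v-1}+q_v$. So \eqref{gate} equals $\psi(Q)$ for $t\ge1$, and agrees with it to first order at $t=0$. Thus $\widetilde U$ is a $C^1$ function of $(\tau,z,d_1,\dots,d_J)$. It is nonincreasing in each $d_u$ and $9$-Lipschitz in $z$.

Finally let
\[
\Gamma(\tau)=\sum_{v\text{ leaf}}\big[\theta(\tau-\tau_v+1)-\theta(\tau-\tau_v-1)\big]\xi_v,\qquad W=10\,\|\sqrt M z-\Gamma(\tau)\|_\infty .
\]
At most one summand of $\Gamma$ is nonzero at any time, and $\Gamma=\xi_v$ on $[\tau_v,\tau_v+1]$. Let $\Pi(y)$ be the sum, over all blocks $y'$, of $(\|y'\|-\bar w_\ell)_+$, where $\ell$ is the level of the block. The hard function is
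\[
F(\tau,y,z)=\tau-\widetilde U+\Pi+W .
\]

\subsection{Properties of the hard function}
\begin{lemma}\label{lem:reg}
The function $F$ is coercive and $O(\sqrt M+H^3)$-Lipschitz, and $F(0)-\min F\le40\cdot2^H$. Both $F$ and $F-W$ are weakly convex. For each $\nu\in(0,1]$ there is $\rho_\nu\ge1$, depending only on $\nu$, such that
\begin{equation}\label{holder}
F(x')\ge F(x)+\la s,x'-x\ra-\rho_\nu\|x'-x\|^{1+\nu}\qquad\forall\ x,x',\ s\in\partial F(x).
\end{equation}
\end{lemma}
\begin{proof}
The coefficients in \eqref{U} are nonnegative and sum to $1+2\tau\le B_H$. So $\widetilde U\le33\cdot2^H$ for $\tau\ge0$, while $\tau-\widetilde U=|\tau|-1$ for $\tau\le0$. Since $F(0)=9$, coercivity and the bound on the gap follow.

Say that the term of \eqref{U} containing $b_u\psi(Q_u)$ has level $\ell(u)$ and that the last term has level $\ell(v)$. The single term for $\tau\ge\tau_{J+1}$ has level $H$. At any time there are at most two terms of each level. A term of level $\ell$ has a coefficient whose $i$th derivative in $\tau$ is $O(2^\ell/\bar w_\ell^{\,i})$ for $i=0,1,2$. Its argument involves only nodes of level at least $\ell-1$, at most two per level, and the widths grow geometrically. As a function of $(\tau,d)$, the argument therefore has gradient $O(1/\bar w_\ell)$ and, almost everywhere, Hessian $O(1/\bar w_\ell^2)$. So on each time interval, as a function of $(\tau,z,d)$,
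\begin{equation}\label{terms}
\text{a term of level $\ell$ is $O(\chi_\ell)$-Lipschitz and has an $O(\chi_\ell/\bar w_\ell)$-Lipschitz gradient.}
\end{equation}
This includes the terms modified by \eqref{gate}, for which all these quantities are $O(1)$.

The distances in a term are convex $1$-Lipschitz functions of distinct blocks, and the negative of the term is nondecreasing in them. Hence, in the original variables, the negative of the term is $O(\chi_\ell)$-Lipschitz and $O(\chi_\ell/\bar w_\ell)$-weakly convex on its time interval. Summing over the levels shows that $\Phi=\tau-\widetilde U$ is $O(H^3)$-Lipschitz, and $O(1)$-weakly convex on each time interval. Along any line the derivative of $\Phi$ has no downward jump, because $\Phi$ is $C^1$ in $(\tau,z,d)$ and nondecreasing in the convex functions $d_u$. So $\Phi$ is $O(1)$-weakly convex everywhere: along a unit-speed segment of length $D$, its derivative decreases by $O(D)$ at most.

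For $D\ge1$ we need a better estimate. Let $L$ be the least positive integer with $\bar w_L\ge D$, so that $L=O(\log(2+D))$. The formula for the sum of the terms of level at least $L$ changes only at endpoints of intervals of nodes of level at least $L$. These endpoints are at least $3\bar w_L$ apart, since a gap between two such intervals consists of two complete subtrees of level $L-1$. So the segment splits into at most two pieces, on each of which this sum has a single formula.

On each piece, \eqref{terms} shows that the terms of level at least $L$ decrease the derivative by at most $O(D\sum_{\ell\ge L}\chi_\ell/\bar w_\ell)=O(\chi_L)$. The rest of $\Phi$ is $O(L^3)$-Lipschitz there. There is no downward jump between the pieces, so the total decrease is $O(\log^3(2+D))$. For every $D>0$ the decrease is thus at most $D^\nu$ times a constant depending on $\nu$. Integration gives \eqref{holder} for $\Phi$, with the directional derivative in place of $\la s,x'-x\ra$.

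The function $\Pi$ is convex and $O(\sqrt H)$-Lipschitz. The function $W$ is the maximum of the pieces $\pm10(\sqrt Mz_i-\Gamma_i(\tau))$. Their gradients have norm $O(\sqrt M)$ and vary by at most $\min\{60D,30\}$ over a distance $D$. So $\Pi$ and $W$ satisfy the same kind of inequality as $\Phi$, and $W$ is weakly convex. Adding the three inequalities proves \eqref{holder}, because subgradients of the weakly convex function $F$ minorize its directional derivative.
\end{proof}

\begin{lemma}\label{lem:slope}
If $d_J\ge w_J/4$ at $x=(\tau,y,z)$, then $\dist(0,\partial F(x))\ge\epsilon_0:=10^{-10}$.
\end{lemma}
\begin{proof}
By \eqref{holder}, it suffices to find a curve from $x$ along which $F$ initially decreases at rate at least $\epsilon_0$ per unit length. If $z\ne\Gamma(\tau)/\sqrt M$, move $z$ straight toward that point. As $\sqrt M\|\cdot\|_\infty\ge\|\cdot\|$, the term $W$ decreases at rate at least $10$, and so $F$ decreases at rate at least $1$.

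Otherwise we move within the set $\sqrt Mz=\Gamma(\tau)$, on which $F=\tau-U+\Pi$. Changing $\tau$ at unit speed within this set gives a curve of speed at most $2$. So we are done whenever
\begin{equation}\label{goal}
\partial_\tau U\le1/2\qquad\text{or}\qquad\partial_\tau U\ge3/2 .
\end{equation}
For $\tau\le0$ we have $\partial_\tau U=2$. For $\tau\ge\tau_{J+1}$ we have $\partial_\tau U=0$, because $q_J\ge1$.

Now let $\tau$ lie in the interval of $v$. Write $Q=\sum\alpha_uq_u$, the sum being over $u\in A_v\cup C_v\cup\{v\}$, and put $\lambda=\beta(1-Q)_+/w_v$. Then
\begin{equation}\label{dU}
\partial_\tau U=2\psi(Q)+\frac{\theta'(t-1)}{w_v}\sum_{u\in C_v}b_u\big(\psi(Q)-\psi(Q_u)\big)-2\lambda\Big(\theta'(t)q_v-\theta'(t-2)\sum_{u\in C_v}q_u\Big).
\end{equation}
The middle term can be nonzero only for $1<t<2$. There all the weights $\alpha_u$ equal $1$, so $Q\ge Q_u$ and the term is nonpositive. We distinguish three cases.

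\emph{Case 1: $\lambda\le1/100$.} Since $\beta\ge w_v$, we have $\psi(Q)\le\lambda^2$. Then \eqref{dU} gives $\partial_\tau U\le2\lambda^2+30\lambda<1/2$.

\emph{Case 2: $\lambda>1/100$, and some $u$ has $q_u>0$ and $\alpha_u\ge10^{-6}$.} Move $y_u$ straight toward $c_u$. No term of $U$ decreases. The penalty on this block is convex and vanishes at $c_u$, so $\Pi$ does not increase. If $d_u\ge3w_u$, then $\Pi$ decreases at rate at least $(d_u-2w_u)/d_u\ge1/3$.

If $d_u<3w_u$, then $q_u$ decreases at rate at least $5/(16w_u)$. For $u\in C_v\cup\{v\}$ we have $w_u\le w_v$, so the last term of \eqref{U} grows at rate at least $\frac58\alpha_u\lambda$. For $u\in A_v$ we have $Q_u\le Q$, and \eqref{coef} gives
\[
b_u/w_u\ge4\chi_{\ell(u)}\ge4\chi_{\ell(v)}\ge\tfrac4{31}\,\beta/w_v .
\]
So the term $b_u\psi(Q_u)$ grows at rate at least $\frac58\cdot\frac4{31}\lambda$. All these rates exceed $\epsilon_0$.

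\emph{Case 3: every $u$ has $q_u=0$ or $\alpha_u<10^{-6}$.} At most two weights differ from $1$, so $Q\le10^{-5}$. The middle term of \eqref{dU} vanishes, since for $1<t<2$ all $q_u$ are zero. The only negative contribution is $-2\lambda\theta'(t)q_v$. It is nonzero only if $t<1$ and $\theta(t)<10^{-6}$, and then $\lambda\le3$ and $\theta'(t)\le0.006$. Hence $\partial_\tau U\ge2(1-10^{-5})^2-0.18>3/2$, and \eqref{goal} holds.
\end{proof}

We next specify the subgradient selection. Suppose $\Gamma(\tau)=\mu\xi_v$ with $\mu>0$. Order the indices by decreasing $|z_i|$, breaking ties by index. \emph{Read} the signs $\xi_{v,i}$ in this order until one differs from $\operatorname{sign}z_i$, where $\operatorname{sign}0=1$, or until none is left. At an index where the signs differ, $|\sqrt Mz_i-\mu\xi_{v,i}|=\sqrt M|z_i|+\mu$, and no later index gives a larger value. So the signs read determine $W$ and the gradient of an active piece, which we choose by a fixed rule.

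If $\Gamma(\tau)=0$, then also $\Gamma'(\tau)=0$, and no sign is needed. The oracle returns the gradient of the chosen piece plus the least-norm subgradient of $F-W$. This sum belongs to $\partial F$.

\begin{lemma}\label{lem:info}
Suppose $p\ge8\log(16M4^H)$ and $M2^He^{-M/32}\le1/8$. Draw all keys and sign vectors independently and uniformly. An algorithm making $N\le M2^H/64$ calls outputs a point with $d_J\le w_J/2$ with probability at most $3/8$.
\end{lemma}
\begin{proof}
Fix the random seed of the algorithm. We run it against a simulated oracle that exposes the random data gradually. Each query exposes the signs it reads. After the query is answered, any leaf with more than $M/4$ exposed signs becomes \emph{open}, and all its signs are exposed. Let $u$ be the first leaf that is not open, with $u=J+1$ if there is none. The keys $c_v$ with $v<u$ are exposed, and the others are \emph{hidden}.

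The simulated oracle answers for the function obtained from $F$ by setting $q_v\equiv1$ for all nodes $v\ge u$ and $g_v\equiv0$ for all leaves $v\ge u$. Its answers depend only on exposed data. So, given the history, the unexposed data remain independent and uniform.

Call a query \emph{lucky} if $d_v\le w_v/2$ for some hidden key, or if $u\le J$ and $\|z-\xi_u/\sqrt M\|\le1/2$. We claim that the simulated function equals $F$ near any query that is not lucky. Near such a query $q_v\ge1$ for all $v\ge u$, and $g_u=0$. In both functions, $\psi$ then vanishes at every argument that contains some $q_v$, $v\ge u$, with weight $1$.

The only other place where a hidden key or a function $g_v$ with $v\ge u$ matters is the last term on the interval of a node $v\ge u$, for $t<1$. If $v>u$, every argument in that term contains $q_{v-1}$ with weight $1$, by \eqref{tree}, so the term vanishes. If $v=u$, then \eqref{gate} reduces to $(1-\theta(t))\psi(Q_{u-1})$ in both functions. This proves the claim. The real and simulated runs therefore agree up to the first lucky query.

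We bound probabilities in the simulated run, counting the output as query number $N+1\le M2^H$. If $d_v\le w_v/2$, then $y_v$ and $c_v$ differ in sign in at most $p/4$ coordinates. For a hidden key, Hoeffding's inequality bounds the probability of this by $e^{-p/8}$. Likewise, $\|z-\xi_u/\sqrt M\|\le1/2$ allows at most $M/4$ sign differences. At least $3M/4$ signs of $\xi_u$ are unexposed, so this has probability at most $e^{-M/32}$. Hence a lucky query occurs with probability at most
\[
M2^H\big(2^{H+1}e^{-p/8}+e^{-M/32}\big)\le1/4 .
\]

Each unexposed sign that is read stops the reading with probability $1/2$. So the $N$ calls read at most $2N$ unexposed signs in expectation. Exposing $c_J$ requires all leaves to be open, and hence more than $M2^H/4$ such signs. By Markov's inequality this has probability at most $1/8$. If $c_J$ stays hidden and no query is lucky, the real output has $d_J>w_J/2$.
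\end{proof}

\subsection{Proof for Theorem \ref{lower}}
\begin{proof}
Put $\mu=2\epsilon/\epsilon_0$ and $\lambda=(\mu\rho_\nu/\rho)^{1/\nu}$. The ratio $\lambda/\zeta$ is at least $4$ and depends only on $\nu$. Let $H$ be the largest integer with $40\mu\lambda2^H\le\Delta$. Then $2^H$ is of order $T$, with constants depending on $\nu$. Let
\[
M=\big\lfloor c\min\{n,G^2/\epsilon^2\}\big\rfloor,\qquad p=\big\lceil8\log(16M4^H)\big\rceil,
\]
where $c\le1/4$ is a small absolute constant. If $C_\nu$ is large, then $H\ge1$ and $M$ exceeds any prescribed multiple of $H^2$, so Lemma \ref{lem:info} applies. Moreover $2(H+1)p=O(H^2+H\log n)$ is then at most $n/2$, so $F$ has at most $n$ variables. Extend $F$ to $\R^n$ by adding the Euclidean norm of the unused variables. This preserves Lemmas \ref{lem:reg}--\ref{lem:info}.

Let $f(x)=\mu\lambda F(x/\lambda)$, with the correspondingly scaled selection. By Lemma \ref{lem:reg}, $f$ is coercive, has gap at most $\Delta$, and has modulus $\mu\rho_\nu(t/\lambda)^\nu=\rho t^\nu$ on all of $\R^n$. Its Lipschitz constant is $O(\epsilon(\sqrt M+H^3))$, which is at most $G$ when $c$ is small and $C_\nu$ is large. Thus $f\in\mathcal F_n(\nu,\rho,G,\Delta)$.

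If $x$ is $(\zeta,\epsilon)$-stationary for $f$, then $x/\lambda$ is $(1/4,\epsilon_0/2)$-stationary for $F$. By Lemma \ref{lem:slope}, the point $x/\lambda$ then has $d_J<w_J/4+1/4\le w_J/2$. By Lemma \ref{lem:info}, an algorithm making at most $M2^H/64$ calls achieves this with probability at most $3/8$ over the random instance. The same bound therefore holds for some fixed instance. Since $M2^H/64\ge c_\nu T\min\{n,G^2/\epsilon^2\}$ for a suitable $c_\nu>0$, the theorem follows.
\end{proof}
\end{document}
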